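\documentclass[letter]{jpsj3}
\usepackage{amsthm}
\usepackage{txfonts}
\newtheorem{proposition}{Proposition}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Hh}{\widehat H}

\title{Self-Counterdiabatic Score-Hamiltonian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
Error bounds for Score-Hamiltonian sampling in imaginary time grow with the inverse spectral gap.
We ask which local potential replaces the counterdiabatic connection in real time.
On a diffusion path it is the score potential itself: multiplying the data-dependent part of the Hamiltonian by $1+T^{-2}$ transports the density exactly at any duration $T$.
We deduce that uncorrected quantum annealing has error $O(1/T)$ for every smoothed data law with a finite fourth moment, even at zero gap, and we find the exact prefactor.
When a bounded network supplies the whole Hamiltonian, the Hellinger error is controlled by the training loss and the time variation of the network, independently of the gap and of spatial derivatives.
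The imaginary-time sampler has no such guarantee: an exponentially small loss can make it fail completely for exponentially long times, at every order of boundary cancellation.
}

\begin{document}
\maketitle

{\it Introduction.---}
A diffusion model generates data by running a noising process backward with a learned score.\cite{Song}
The square roots of the noised densities are ground states of Score Hamiltonians, so generation can be read as annealing.\cite{HH,Fiorentino}
Ohzeki combined this reading with a pair of imaginary-time amplitudes and added a learned counterdiabatic (CD) connection to the evolution.\cite{Ohzeki}
On a finite grid with the exact Hamiltonian, a schedule with $r$ vanishing terminal derivatives then gives a squared Hellinger error of order $T^{-2r-2}$, by the mechanism of Morita and Nishimori.\cite{MN}
The prefactor contains $2r+2$ inverse powers of the excitation energies.
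The tracking bounds of Halmos and Hanin also require a gap.\cite{HH}
For well-separated modes the gap closes exponentially as the noise is removed,\cite{Fiorentino} and the asymptotic fits of Ref.~\citen{Ohzeki} all lie beyond $T=10^5$.

Reference~\citen{Ohzeki} also lifts its connection to a Hermitian operator, as required for real-time quantum annealing (QA).
That lift is the Kato--Berry operator,\cite{Berry} which is nonlocal and is built from the state being transported.
Is there a lift that is an ordinary potential, computable from the score, and does it escape the gap?

We answer both questions affirmatively.
The potential is proportional to the one already present in the Score Hamiltonian (Proposition~\ref{p:lift}).
Its relative strength is only $T^{-2}$, so omitting it costs little, and this yields an adiabatic theorem with the usual rate and no gap (Proposition~\ref{p:adiabatic}).
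The lifted dynamics remains accurate when the Hamiltonian itself is learned (Proposition~\ref{p:learned}).
The same network can ruin the imaginary-time sampler even when that sampler is given the exact Hamiltonian (Proposition~\ref{p:imaginary}).

General real-time adiabatic theorems give the rate $1/T$ with inverse gaps,\cite{JRS} or convergence without a gap but with no general rate.\cite{AE}
For classical annealed Langevin dynamics, Girsanov's theorem gives a gap-free relative entropy of order $1/T$,\cite{GTC,CAD} but that argument does not apply to unitary evolution.
Exact unitary transport is available from the continuity Hamiltonian of Layden et al., which is first order in the momentum,\cite{Layden} and from inverse-engineered potentials.\cite{Masuda,Savinson}
We know of no earlier gap-free rate for real-time annealing along general diffusion paths, or of a bound like Proposition~\ref{p:learned} for a learned Hamiltonian.

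{\it Amplitude pair and Score Hamiltonian.---}
We work on $\mathbb R^d$, with generation coordinate $\lambda\in[0,1]$ and $L^2$ norm $\|\cdot\|$.
Let ${\cal H}=-D\nabla^2+V$ with $V$ real, and let smooth positive amplitudes satisfy
\begin{equation}
 \partial_\lambda\psi={\cal H}\psi,\qquad
 \partial_\lambda\tilde\psi=-{\cal H}\tilde\psi .
 \label{e:pair}
\end{equation}
Write $\rho_\lambda=\phi_\lambda^2=\psi\tilde\psi$ for the probability density, $S_\lambda=\nabla\log\rho_\lambda$ for its score, and $\ell_\lambda=\log(\psi/\tilde\psi)$.
The Score Hamiltonian is
\begin{equation}
 \Hh_\lambda=-D\nabla^2+D\left(\tfrac12\nabla\cdot S_\lambda+\tfrac14|S_\lambda|^2\right)
 =D{\cal Q}^\dagger{\cal Q},\qquad {\cal Q}=\nabla-\tfrac12S_\lambda .
 \label{e:H}
\end{equation}
It acts as $\Hh(f\phi)=-D\phi^{-1}\nabla\cdot(\rho\nabla f)$.
The difference $W_\lambda=\Hh_\lambda-{\cal H}$ is a potential.
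Substitute $\phi e^{\pm\ell/2}$ into Eq.~(\ref{e:pair}), divide each equation by its amplitude, and take the sum and difference.
This shows that Eq.~(\ref{e:pair}) is equivalent to
\begin{equation}
 \partial_\lambda\rho+D\nabla\cdot(\rho\nabla\ell)=0,\qquad
 \tfrac12\partial_\lambda\ell+\tfrac D4|\nabla\ell|^2=-W .
 \label{e:hydro}
\end{equation}

Now let $p_t$ be the density under Ornstein--Uhlenbeck noising $dX_t=-DX_tdt+\sqrt{2D}\,dB_t$, with rate $\beta=2D$, and set $\rho_\lambda=p_{1-\lambda}$.
Let $\gamma$ be the standard Gaussian density and $\Hh_\gamma$ its Score Hamiltonian, a harmonic oscillator.
Equation~(\ref{e:pair}) holds with ${\cal H}=\Hh_\gamma$, $\tilde\psi=\sqrt\gamma$, and $\psi=\rho/\sqrt\gamma$.
Thus $\ell=\log(\rho/\gamma)$ and $v:=\nabla\ell=x+S$, and all dependence of $\Hh$ on the data lies in $W$.
The connection $C=\partial_\lambda\log\phi$ of Ref.~\citen{Ohzeki} satisfies
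\begin{equation}
 C=-\tfrac D2(\nabla\cdot v+v\cdot S),\qquad W=-C-\tfrac D4|v|^2 .
 \label{e:CW}
\end{equation}
Replacing $S$ by a smooth network $S^\theta=S+\epsilon$ defines $v^\theta$, $C^\theta$, ${\cal Q}^\theta$, $\Hh^\theta$, and $W^\theta=\Hh^\theta-\Hh_\gamma$.
Equations~(\ref{e:H}) and (\ref{e:CW}) remain true for these objects, whether or not $S^\theta$ is a gradient.

A schedule is a smooth nondecreasing function $\lambda(s)$ from $[0,1]$ onto $[0,1]$, and a prime denotes $d/ds$.
The imaginary-time sampler of Ref.~\citen{Ohzeki} is
\begin{equation}
 \partial_s\chi=(-T\Hh_\lambda+\lambda'C^\theta_\lambda)\chi,\qquad \chi_0=\phi_0 .
 \label{e:IT}
\end{equation}
We measure sampling error by $H^2(q,p)=\frac12\int(\sqrt q-\sqrt p)^2dx$, and write $\sd(F_\lambda)$ for the standard deviation of $F_\lambda$ under $\rho_\lambda$.

{\it Local Hermitian lift.---}
The product of the two amplitudes fixes the modulus of a wave function.
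Their ratio supplies its phase.

\begin{proposition}[Self-counterdiabatic transport]
\label{p:lift}
If Eq.~(\ref{e:pair}) holds, then for every $T>0$ and every schedule, $\Psi_s=\phi_\lambda\exp(i\lambda'\ell_\lambda/2T)$ satisfies
\begin{equation}
 i\partial_s\Psi=(T\Hh_\lambda+U_s/T)\Psi,\qquad
 U_s=\lambda'^2W_\lambda-\tfrac12\lambda''\ell_\lambda .
 \label{e:lift}
\end{equation}
In particular, for $\lambda=s$,
\begin{equation}
 i\partial_s\Psi=T\left[{\cal H}+(1+T^{-2})W_s\right]\Psi,\qquad |\Psi_s|^2=\rho_s .
 \label{e:rescale}
\end{equation}
Conversely, let $\rho_s$ be a smooth positive path and $W_s=\Hh_s-{\cal H}$.
If Eq.~(\ref{e:rescale}) has a smooth solution, then $\rho_s$ is the product of a pair satisfying Eq.~(\ref{e:pair}).
\end{proposition}

For arbitrary smooth $\rho>0$ and real $\ell$, the formula for $\Hh(f\phi)$ gives
\[
 \frac{(i\partial_s-T\Hh)\Psi}{\Psi}
 =\frac{i\lambda'}{2\rho}\left[\partial_\lambda\rho+D\nabla\cdot(\rho\nabla\ell)\right]
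 -\frac{\lambda'^2}{T}\left[\tfrac12\partial_\lambda\ell+\tfrac D4|\nabla\ell|^2\right]
 -\frac{\lambda''}{2T}\ell .
\]
Equation~(\ref{e:hydro}) turns this into Eq.~(\ref{e:lift}).
For the converse, a nonvanishing solution on $[0,1]\times\mathbb R^d$ has a smooth phase, which we call $\ell/2T$.
The imaginary and real parts of the same identity then give Eq.~(\ref{e:hydro}).

The algebra in this proposition is classical.
Diffusion pairs are known to solve Schr\"odinger equations with a modified quantum potential,\cite{Nagasawa,BFP} including the case of an arbitrary coefficient,\cite{PL} and the phase is that of the fast-forward construction.\cite{Masuda}
What matters here is that a diffusion model learns this quantum potential in advance.
Equation~(\ref{e:rescale}) is therefore a linear QA equation with a fixed oscillator as its driver.
Our results are the estimates that follow from it.

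We first record a stability estimate.
Let $K_s=-TD\nabla^2+V_s$ with $V_s$ smooth and real.
By a solution of $i\partial_s\Phi=K_s\Phi$ we mean a distributional solution that is weakly continuous in $L^2$ and has $\|\Phi_s\|\le\|\Phi_0\|=1$.
Every unitary evolution qualifies, and a solution always exists as a weak limit of Dirichlet evolutions on large balls.
Set $q_T=|\Phi_1|^2$ and $\dist(f,g)=\min_{\alpha\in\mathbb R}\|f-e^{i\alpha}g\|$.
For smooth $\Xi_s$ with $\|\Xi_s\|+\|\nabla\Xi_s\|$ bounded, and any integrable real $c_s$,
\begin{equation}
 \dist(\Phi_1,\Xi_1)\le\dist(\Phi_0,\Xi_0)+\int_0^1\|(i\partial_s-K_s-c_s)\Xi_s\|\,ds .
 \label{e:stab}
\end{equation}
To see this, absorb $c_s$ and the initial phase into $\Phi$, and let $R=(i\partial_s-K_s)\Xi$.
Suppose first that $\Xi$ has compact support.
Then $\eta^2=1+\|\Xi\|^2-2\,\mathrm{Re}\langle\Xi,\Phi\rangle$ bounds $\|\Xi-\Phi\|^2$, with equality at $s=0$, and
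\[
 (\eta^2)'=2\,\mathrm{Re}\,i\langle R,\Xi-\Phi\rangle\le2\|R\|\eta .
\]
Integration gives Eq.~(\ref{e:stab}).
In general, multiply $\Xi$ by a cutoff $\zeta(x/n)$; the additional residual is $O(1/n)$ in $L^2$.

For a diffusion path with $\lambda=s$, we have $\Psi_0=\sqrt\gamma\,e^{b\ell_0}$ with $b=(1+i/T)/2$.
Integrating $be^{bu}$ from $0$ to $\ell$ gives $|e^{b\ell}-1|\le2|b|\,|e^{\ell/2}-1|$, and hence
\begin{equation}
 \|\Psi_0-\sqrt\gamma\|^2\le2(1+T^{-2})H^2(\rho_0,\gamma).
 \label{e:init}
\end{equation}
For the data laws considered below, starting Eq.~(\ref{e:rescale}) from the oscillator ground state therefore gives $H^2(q_T,\rho_1)\le(1+T^{-2})H^2(\rho_0,\gamma)$.
Only the usual prior mismatch remains, and it vanishes as $\beta\to\infty$.

{\it Annealing without a gap.---}
We next omit the correction altogether.
Let $p_0$ be the law of $\sqrt{1-\sigma_0^2}\,Y+\sigma_0Z$, where $Y$ is the data, $Z$ is an independent standard Gaussian, and $0<\sigma_0<1$ is a noise cutoff.
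Define
\[
 \Gamma=(\E|Y|^4)^{1/2}+d+d\log(1/\sigma_0),\qquad
 \Lambda=\lambda'(0)+\int_0^1|\lambda''|\,ds .
\]

\begin{proposition}[Adiabatic theorem without a gap]
\label{p:adiabatic}
Assume only that $\E|Y|^4<\infty$, and let $i\partial_s\Phi=T\Hh_{\lambda(s)}\Phi$ with $\Phi_0=\phi_0$.
For all $T>0$ and $\beta>0$,
\begin{equation}
 \sqrt2\,H(q_T,\rho_1)\le\dist(\Phi_1,\phi_1)\le\frac{4\Lambda\Gamma}{T}.
 \label{e:uniform}
\end{equation}
If $\lambda'(0)=0$, then moreover
\begin{equation}
 \lim_{T\to\infty}T\,\dist(\Phi_1,\phi_1)=\tfrac12\lambda'(1)\,\sd(\ell_1),\qquad
 \lim_{T\to\infty}T\,H(q_T,\rho_1)=0 .
 \label{e:limit}
\end{equation}
\end{proposition}

The first inequality in Eq.~(\ref{e:uniform}) follows by taking moduli.
For the second, we bound $W$ and $\ell$.
The density $\rho_\lambda$ is the law of $X=aY+\sigma Z$, where $a=\sqrt{1-\sigma_0^2}\,e^{-D(1-\lambda)}$ and $\sigma^2=1-a^2$.
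Differentiating the Gaussian kernel gives
\[
 v=\E\Big[aY-\frac{a^2}{\sigma}Z\,\Big|\,X\Big],\qquad
 C=\frac D2\,\E\Big[\frac a\sigma Y\cdot Z-\frac{a^2}{\sigma^2}(|Z|^2-d)\,\Big|\,X\Big].
\]
Put $\mu=(\E|Y|^4)^{1/4}$ and use $(\E|Z|^4)^{1/2}\le d+1$.
Conditional Jensen and Eq.~(\ref{e:CW}) give
\[
 \|W\phi\|\le\frac D2\left[\frac{a\mu}{\sigma}+\frac{\sqrt{2d}\,a^2}{\sigma^2}+a^2\mu^2+\frac{(d+1)a^4}{\sigma^2}\right].
\]
Since $D\,d\lambda=da/a$,
\[
 \int_0^1\sd(W_\lambda)\,d\lambda\le\frac{\pi\mu+\mu^2}{4}+\frac{\sqrt{2d}+d+1}{2}\log\frac1{\sigma_0}\le2\Gamma .
\]
Next, $\rho\le(2\pi\sigma_0^2)^{-d/2}$ implies $\ell\le d\log(1/\sigma_0)+|x|^2/2$.
Also $\int_{\ell<0}\ell^2\rho=\int_{\ell<0}\ell^2e^\ell\gamma\le1$ and $(\E|X|^4)^{1/2}\le\mu^2+d+1$.
Together these give $\sd(\ell_\lambda)\le2\Gamma$.
The same conditional formulas bound $\|\nabla\Psi_s\|$.

Apply Eq.~(\ref{e:stab}) with $\Xi=\Psi$ and $c_s=\E_\rho U_s/T$.
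The residual is $\bar U\Psi/T$, where $\bar U=U-\E_\rho U$.
Since $\dist(\Psi_s,\phi_\lambda)\le\lambda'\sd(\ell_\lambda)/2T$ and $\lambda'\le\Lambda$, we obtain
\[
 T\,\dist(\Phi_1,\phi_1)\le\Gamma\lambda'(0)+2\Lambda\Gamma+\Gamma\int_0^1|\lambda''|\,ds+\Gamma\lambda'(1)\le4\Lambda\Gamma .
\]

For Eq.~(\ref{e:limit}) we add an approximate corrector, following the idea of Avron and Elgart.\cite{AE}
We claim that $\bar U\phi$ lies in the space-time $L^2$ closure of $\{\Hh\xi:\xi\in C_c^\infty((0,1)\times\mathbb R^d)\}$.
If $g$ is orthogonal to this set, then $\Hh_{\lambda(s)}g_s=0$ for almost every $s$.
The function $f=g_s/\phi$ is smooth and satisfies $\nabla\cdot(\rho\nabla f)=0$.
Testing against $\zeta_n^2f^*$, with $\zeta_n=\zeta(x/n)$, gives
\[
 \int\zeta_n^2|\nabla f|^2\rho\le4\int|\nabla\zeta_n|^2|g_s|^2\to0 .
\]
Thus $g_s$ is a multiple of $\phi$ and is orthogonal to $\bar U\phi$, which proves the claim.

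Now take $\Xi=\Psi+\xi/T^2$ in Eq.~(\ref{e:stab}).
Its residual is $(\bar U\Psi-\Hh\xi)/T+O(T^{-2})$.
If $\lambda'(0)=0$, then $\Xi_0=\Phi_0$, and dominated convergence gives
\[
 \limsup_{T\to\infty}T\,\dist(\Phi_1,\Psi_1)\le\int_0^1\|\bar U\phi-\Hh\xi\|\,ds .
\]
The right side can be made arbitrarily small.
Because $|\Psi_1|^2=\rho_1$, this proves the second limit.
For the first, set $\alpha=\lambda'(1)/2T$ and use $\dist(\Psi_1,\phi_1)^2=2-2|\E_{\rho_1}e^{i\alpha\ell_1}|=\alpha^2\sd(\ell_1)^2+o(\alpha^2)$.

The proposition covers empirical data with any number of separated samples.
It also covers data with power-law tails, for which the gap is zero along the entire path, since a gap would imply exponential moments.
By Eq.~(\ref{e:limit}), every target $\rho_1\ne\gamma$ attains the rate $1/T$ in $\dist$ when $\lambda'(0)=0$ and $\lambda'(1)>0$.

The factor $\Gamma$ also has the right order.
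Let $Y$ be zero or a standard Gaussian with equal probabilities, and let $\sigma_0\le1/2$.
Then $\rho_1\ge\gamma/2$, $\E_\gamma\ell_1\le0$, and
\[
 \E_{\rho_1}\ell_1\ge\tfrac d2\left[\log(1/\sigma_0)-\tfrac12(1-\sigma_0^2)\right]-\log2 .
\]
Hence $\sd(\ell_1)\ge\E_{\rho_1}\ell_1/\sqrt2$, which exceeds a fixed multiple of $\Gamma$ for large $d$.

{\it Learned real-time transport.---}
Suppose first, as in Ref.~\citen{Ohzeki}, that the Hamiltonian is exact and only the correction is learned.
For $K_s=T\Hh_s+W^\theta_s/T$ and $\Phi_0=\phi_0$, Eq.~(\ref{e:stab}) gives
\begin{equation}
 \sqrt2\,H(q_T,\rho_1)\le\frac1T\left[\tfrac12\sd(\ell_0)+\int_0^1\sd(W^\theta_\lambda-W_\lambda)\,d\lambda\right].
 \label{e:split}
\end{equation}
This is the $r=0$ rate of that work, at every $T$ and with no inverse gap.

In applications the exact Hamiltonian is unknown, and training does not control the divergence of $\epsilon$ that appears in Eq.~(\ref{e:split}).
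We remove both requirements.
A fully learned version of Eq.~(\ref{e:rescale}) multiplies the potential error by $T+1/T$, so we choose $T=1$:
\begin{equation}
 i\partial_\lambda\Phi=(2\Hh^\theta_\lambda-\Hh_\gamma)\Phi,\qquad \Phi_0=\sqrt\gamma .
 \label{e:full}
\end{equation}
Let ${\cal L}=\int_0^1\E_{\rho_\lambda}|\epsilon_\lambda|^2d\lambda$, which is twice the averaged score-matching loss.

\begin{proposition}[Control by the training loss]
\label{p:learned}
Let $\rho_1$ be the convolution of $\gamma$ with a law supported in $|x|\le M$.
Let $|v^\theta|\le M$, and put $N=\int_0^1\sup_x|\partial_\lambda v^\theta|\,d\lambda$.
Assume that $\nabla v^\theta$, $\partial_\lambda v^\theta$, and $\partial_\lambda\nabla v^\theta$ are bounded.
Then the density $q=|\Phi_1|^2$ generated by Eq.~(\ref{e:full}) satisfies
\begin{equation}
 H^2(q,\rho_1)\le2H^2(\rho_0,\gamma)+\beta(M+N)\sqrt{\cal L}.
 \label{e:loss}
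\end{equation}
\end{proposition}

Any bounded data set smoothed by a Gaussian has this form after rescaling the smoothing variance to one.
The bounds on spatial derivatives serve only to define the evolution and do not enter Eq.~(\ref{e:loss}).

For the proof, note that $W^\theta$ and $\partial_\lambda W^\theta$ grow at most linearly.
The generators in Eq.~(\ref{e:full}) are therefore self-adjoint on the domain of $\Hh_\gamma$ and strongly $C^1$ there.
Under these conditions, Kato's theorem gives a unitary evolution that preserves the domain and is $C^1$ in $L^2$ for initial states in it.\cite{Kato}

Let $y=\|{\cal Q}^\theta\Phi\|$ and $y_*=\sup_\lambda y$.
Since $\nabla+x/2={\cal Q}^\theta+v^\theta/2$, the energy divided by $D$ is
\[
 E=2y^2-\|({\cal Q}^\theta+v^\theta/2)\Phi\|^2\ge y^2-My-M^2/4 .
\]
Initially $E\le M^2/2$, and $\partial_\lambda E=-2\,\mathrm{Re}\langle(\partial_\lambda v^\theta)\Phi,{\cal Q}^\theta\Phi\rangle$.
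Thus $y_*^2\le(M+2N)y_*+3M^2/4$, which gives $y_*\le3M/2+2N$.

Let $\Psi$ be the exact solution at $T=1$, and let $z=\langle\Psi,\Phi\rangle$.
The factorization in Eq.~(\ref{e:H}) and ${\cal Q}^\theta-{\cal Q}=-\epsilon/2$ give
\[
 \partial_\lambda z=-2i\langle\Psi,(\Hh^\theta-\Hh)\Phi\rangle
 =iD\left[\langle\epsilon\Psi,{\cal Q}^\theta\Phi\rangle+\langle{\cal Q}\Psi,\epsilon\Phi\rangle\right].
\]
Here ${\cal Q}\Psi=iv\Psi/2$.
Also $|v|\le M$, because $v$ is the conditional mean of the Gaussian center.
It follows that
\[
 |\partial_\lambda z|\le D(y_*+M/2)\|\epsilon\phi\|\le\beta(M+N)\|\epsilon\phi\| .
\]
Finally, $H^2(q,\rho_1)\le1-|z_1|$, and Eq.~(\ref{e:init}) gives $1-|z_0|\le2H^2(\rho_0,\gamma)$.
Integration and the Cauchy--Schwarz inequality prove Eq.~(\ref{e:loss}).

The continuity Hamiltonian\cite{Layden} admits no such bound.
It reproduces the probability flow $dx/d\lambda=Dv^\theta$, whose sensitivity to spatial derivatives of the error is known.\cite{LWCC}
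For example, take $d=1$, $\rho_\lambda=\gamma$, and $v^\theta=k^{-1/2}\sin kx$.
Then $N=0$ and ${\cal L}\le1/k$, so Eq.~(\ref{e:loss}) gives $H^2\le\beta/k$.
The probability flow instead multiplies $\tan(kx/2)$ by $e^{D\sqrt k}$.
As $k\to\infty$ it moves almost all the mass into a set of vanishing Gaussian measure, so its squared Hellinger error tends to one.

{\it Comparison with imaginary time.---}
The learned connection in Eq.~(\ref{e:IT}) changes the norm locally.
It can therefore amplify a mode that is too rare to affect the training loss.

\begin{proposition}[Failure of the imaginary-time connection]
\label{p:imaginary}
Fix $\beta\ge2$ and $d=1$.
For every sufficiently large $M$, there are a target and a network satisfying the assumptions of Proposition~\ref{p:learned}, with ${\cal L}\le M^2e^{-M^2/20}$, for which the following hold.
Equation~(\ref{e:full}) has error $H^2(q,\rho_1)=O(M^5e^{-M^2/40})$.
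Equation~(\ref{e:IT}) has error
\begin{equation}
 H^2\big(\chi_1^2/\|\chi_1\|^2,\rho_1\big)\ge1-e^{-M^2/100}
 \label{e:fail}
\end{equation}
for every schedule and every $T$ with $25\beta\int_0^1\lambda'^2ds\le T\le e^{M^2/100}$.
\end{proposition}

For the schedule $1-(1-s)^{r+1}$ of Ref.~\citen{Ohzeki}, the lower limit on $T$ is at most $25\beta(r+1)$.

To construct the example, write $\gamma_m=\gamma(\cdot-m)$ and set
\[
 \rho_\lambda=(1-w)\gamma+w\gamma_m,\qquad m=Me^{-D(1-\lambda)},\qquad w=e^{-M^2/20}.
\]
With $\nu=w\gamma_m/\rho$, we have $v=m\nu$ and $C=Dm\nu(x-m)/2$.
Let $v^\theta=cv$, where $c$ is a smooth monotone function of $m$, equal to $1$ for $m^2\le M^2/4$ and to $1/2$ for $m^2\ge M^2/3$.
Equation~(\ref{e:CW}) gives
\[
 C^\theta=cC+\tfrac D2c(1-c)v^2 .
\]
Using $\nu^2\rho\le w\gamma_m$ and $Dm\,d\lambda=dm$, we find ${\cal L}\le M^2w$ and
\begin{equation}
 \int_0^1(\|C\phi\|+\|C^\theta\phi\|)\,d\lambda\le(M+M^2/16)\sqrt w\le M^2\sqrt w .
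 \label{e:small}
\end{equation}
The function $\nu$ is logistic in $mx-m^2/2+\log[w/(1-w)]$.
Hence the required derivatives are bounded, $|\partial_\lambda\nu|\le D(1+M^2)$, and $N=O(M^3)$.
Since $H^2(\rho_0,\gamma)\le w$, Eq.~(\ref{e:loss}) proves the real-time statement.

For the imaginary-time statement, define
\[
 G=\int_{M/2}^Mc(1-c)m\,dm\in\Big[\frac{M^2}{12},\frac{M^2}{8}\Big],\qquad
 \kappa=\frac D{2T}\int_0^1\lambda'^2m^2ds\le\frac{M^2}{100}.
\]
We first bound the overlap of $\chi_1$ with the target from above.
For real $g$, integration by parts gives $\langle g,Cg\rangle=D\langle vg,{\cal Q}g\rangle$.
Completing the square in $\|{\cal Q}g\|$ yields
\[
 \langle g,(-T\Hh+\lambda'C^\theta)g\rangle\le\left[\frac{D\lambda'^2m^2}{4T}+\frac{D\lambda'}2c(1-c)m^2\right]\|g\|^2 .
\]
Every propagator of Eq.~(\ref{e:IT}) thus has norm at most $e^{(G+\kappa)/2}$.
The deviation $\chi-\phi$ has source $\lambda'(C^\theta-C)\phi$, so Eq.~(\ref{e:small}) gives $\|\chi_s\|\le1+M^2\sqrt w\,e^{(G+\kappa)/2}$.
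Since $\partial_s\langle\phi,\chi\rangle=\lambda'\langle(C+C^\theta)\phi,\chi\rangle$,
\begin{equation}
 \langle\phi_1,\chi_1\rangle\le1+M^2\sqrt w+M^4w\,e^{(G+\kappa)/2}.
 \label{e:upper}
\end{equation}

We next bound the norm of $\chi_1$ from below by Feynman's variational argument.
Choose $s_*$ with $m(s_*)=m_*=M/2$, which is possible because $D\ge1$.
The network is exact before $s_*$, so $\chi_{s_*}=\phi_{\lambda(s_*)}\ge\sqrt{w\gamma_{m_*}}$.
Let $X_s$ be the stationary process with generator $TD(\partial_x^2-x\partial_x)$.
The potentials $W$ and $C^\theta$ grow at most linearly, and the Feynman--Kac formula gives
\[
 \|\chi_1\|\ge\langle\sqrt{\gamma_M},\chi_1\rangle\ge\sqrt w\;
 \E\left[\sqrt{\frac{\gamma_{m_*}}{\gamma}(X_{s_*})\,\frac{\gamma_M}{\gamma}(X_1)}\;
 e^{\int_{s_*}^1(\lambda'C^\theta-TW)(X_s)\,ds}\right].
\]
Apply Jensen's inequality under the law of the shifted path $X_s+m(s)$.
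Its relative entropy with respect to the law of $X$ on $[s_*,1]$ is
\[
 \frac{m_*^2}2+\int_{s_*}^1\frac{(m'+TDm)^2}{4TD}\,ds
 \le\frac{M^2+m_*^2}4+\frac\kappa2+\frac{TD}4\int_{s_*}^1m^2ds .
\]
The logarithm of the endpoint factor has mean $(M^2+m_*^2)/4$, which cancels the first term on the right.

Write $\E_m$ for expectation under $\gamma_m$, and let $\delta=\sup_{m\ge m_*}\E_m(1-\nu)$.
Gaussian integration by parts gives
\[
 \tfrac D4m^2+\E_mW=\tfrac D4\E_m(m-v)^2\le\tfrac D4M^2\delta,\qquad
 \E_mC=\tfrac D2m\,\E_m\partial_x\nu\ge0 .
\]
Also $\E_mv^2\ge m^2(1-2\delta)$.
Combining these estimates,
\[
 \log\|\chi_1\|\ge\tfrac12(\log w+G-\kappa)-\delta\left(G+\tfrac14TDM^2\right).
\]
Now $1-\nu\le(\gamma/w\gamma_m)^{3/10}$ and $\E_m(\gamma/\gamma_m)^{3/10}=e^{-21m^2/200}$.
Hence $\delta\le e^{3M^2/200-21M^2/800}\le e^{-M^2/90}$.
The last term therefore tends to zero uniformly in the stated range of $T$, and $\|\chi_1\|\ge\frac12\sqrt w\,e^{(G-\kappa)/2}$ for large $M$.
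Dividing Eq.~(\ref{e:upper}) by this bound gives
\[
 \frac{\langle\phi_1,\chi_1\rangle}{\|\chi_1\|}
 \le4e^{-7M^2/600}+2M^4e^{-3M^2/200}\le e^{-M^2/100}.
\]
Since $\chi_1\ge0$, this is Eq.~(\ref{e:fail}).

{\it Discussion.---}
The gap disappears because the continuity equation in Eq.~(\ref{e:hydro}) can be written as $C\phi=\frac12\Hh(\ell\phi)$.
The velocity of the ground state already contains one factor of the Hamiltonian, which cancels the resolvent of first-order adiabatic theory.
A learned residual $(C^\theta-C)\phi$ has no such factor in general.
Proposition~\ref{p:imaginary} is consistent with the limit $T\to\infty$ studied in Ref.~\citen{Ohzeki}, but shows that this limit can be approached only after an exponentially long time.
In real time the learning error enters a Hermitian potential and cannot increase the norm.

All results here are analytic and concern the continuum.
We have not estimated the cost of discretizing or simulating the dynamics, and we claim no speedup over classical diffusion sampling.
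The classical reverse diffusion has a relative-entropy bound linear in ${\cal L}$.\cite{Chen}
We do not know whether the square root in Eq.~(\ref{e:loss}), or its dependence on $N$, can be improved.
For schedules flat at both ends, Eq.~(\ref{e:limit}) gives an error $o(1/T)$ without a gap, but we have not obtained the higher powers available in the gapped case.
Finally, when the target is a smoothed empirical law, its statistical distance from the population must still be added to each of our bounds.

\begin{thebibliography}{99}
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, arXiv:2011.13456.
\bibitem{HH} P. Halmos and B. Hanin, arXiv:2606.05217.
\bibitem{Fiorentino} A. Fiorentino, T. Reents, F. Montorsi, E. Drigo, G. Pizzi, F. Grasselli, and N. Marzari, arXiv:2612.35169.
\bibitem{Ohzeki} M. Ohzeki, arXiv:2609.05904.
\bibitem{MN} S. Morita and H. Nishimori, J. Math. Phys. {\bf 49}, 125210 (2008).
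\bibitem{Berry} M. V. Berry, J. Phys. A {\bf 42}, 365303 (2009).
\bibitem{JRS} S. Jansen, M.-B. Ruskai, and R. Seiler, J. Math. Phys. {\bf 48}, 102111 (2007).
\bibitem{AE} J. E. Avron and A. Elgart, Commun. Math. Phys. {\bf 203}, 445 (1999).
\bibitem{GTC} W. Guo, M. Tao, and Y. Chen, arXiv:2407.16936.
\bibitem{CAD} P. Cordero-Encinar, O. D. Akyildiz, and A. B. Duncan, arXiv:2502.09306.
\bibitem{Layden} D. Layden, R. Sweke, V. Havl\'{\i}\v{c}ek, A. Chowdhury, and K. Neklyudov, arXiv:2510.08462.
\bibitem{Masuda} S. Masuda and K. Nakamura, Proc. R. Soc. A {\bf 466}, 1135 (2010).
\bibitem{Savinson} B. Savinson et al., arXiv:2611.37522.
\bibitem{Nagasawa} M. Nagasawa, Probab. Theory Relat. Fields {\bf 82}, 109 (1989).
\bibitem{BFP} A. Beghi, A. Ferrante, and M. Pavon, arXiv:quant-ph/0112170.
\bibitem{PL} O. K. Pashaev and J.-H. Lee, Mod. Phys. Lett. A {\bf 17}, 1601 (2002).
\bibitem{Kato} T. Kato, J. Math. Soc. Jpn. {\bf 5}, 208 (1953).
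\bibitem{LWCC} G. Li, Y. Wei, Y. Chi, and Y. Chen, arXiv:2408.02320.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, arXiv:2209.11215.
\end{thebibliography}

\end{document}
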